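# The multi-task offline gap bound: a counterexample, and a short proof for a modified critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Wu state a suboptimality bound with leading factor $\sqrt{Mk+kd}$ for a pessimistic actor-critic method on $M$ low-rank MDPs whose $d$-dimensional features share a $k$-dimensional representation. We show that the statement is false for their critic, on a two-stage instance that meets all of their assumptions. We then change the critic, keep the actor and its stepsize, and give a short proof of the same inequality with $\sqrt M$ in place of $\sqrt{Mk+kd}$, uniformly over comparator policies. The proof uses no covering argument and no low-rank estimation. It assumes independent samples, Bellman closedness, finitely many actions, and their normalization of the transition densities with respect to a known finite measure. The logarithmic factors include the number of actions and the total measure of the state space.

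## 1 Introduction

An offline learner cannot collect more data, so it is natural to ask whether data from related tasks can help. For online problems with a shared linear representation, Hu et al. [2021] constructed joint confidence sets of squared radius $\tilde O(Mk+kd)$. For one offline task, Zanette et al. [2021] paired a mirror descent actor with a pessimistic linear critic. Shi and Wu [n.d., Theorem 1] combine the two methods and state that, with high probability, all comparator policies satisfy

$$
\sum_{m=1}^M\big(V^{\pi_m}_{1,m}-V^{\pi_{\mathrm{ALG},m}}_{1,m}\big)(s_{1,m})
\le\tilde O\Bigg(\sqrt{Mk+kd}\sum_{h=1}^H\sqrt{\sum_{m=1}^M\big(\mathbb E_{\pi_m}\|\phi\|_{\Sigma_{h,m}^{-1}}\big)^2}+MH\sqrt{\frac{\log|\mathcal A|}{T}}\Bigg).\tag{1}
$$

The version available to us contains no proof, and we know of none elsewhere. The two analyses it builds on use self-normalized martingale bounds, nets over subspaces and policies, and auxiliary pessimistic MDPs.

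**The statement cannot be proved for the original algorithm** (Theorem 2). Its critic lets the policy at stage $h+1$ depend on the transitions observed at stage $h$, and the actor can memorize them. We remove this dependence by computing the critic backward. Under the assumptions of Section 2, and with $\tilde O$ hiding the logarithms of the sizes of the action and state spaces, (1) then follows from a pointwise tail bound, an induction and a telescoping sum (Theorem 1).

Several ingredients come from earlier work. The pointwise penalty and the suboptimality decomposition follow Jin et al. [2021]. Minimizing over plausible value functions follows Xie et al. [2021] and Zanette et al. [2021]. Independence across stages was used to avoid covering by Min et al. [2021], and Wang et al. [2024] bound a regression error at one state-action pair uniformly over a ball of targets. Replacing $\sqrt d$ by a logarithm through fixed-design intervals goes back to Auer [2002] and Chu et al. [2011]. The closest result to Theorem 1 that we know is that of Xiong et al. [2023, Section 6.1], who obtain this saving offline for finite feature sets. Their framework allows dependent stages but assumes a nondegenerate feature covariance. Our counterexample is in the spirit of the overfitting constructions of Shalev-Shwartz et al. [2009] and Amir et al. [2021].

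## 2 Background and formulation

### 2.1 Collection of Markov decision processes

The $M$ tasks share a horizon $H$, a state space $\mathcal S$, a finite action set with $|\mathcal A|\ge2$, and features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Task $m$ starts at $s_{1,m}$. We drop the index $m$ when discussing one task. For a function $f$ on $\mathcal S$, write

$$\mathcal T_hf(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}f(s'),$$

so that $Q_h^\pi=\mathcal T_hV^\pi_{h+1}$ with $V^\pi_{H+1}=0$.

**Assumption 1** (Data). The tuples $(s_i,a_i,r_i,s_i^+)$ are independent across samples, stages and tasks. Given $(s_i,a_i)$ at stage $h$, the reward is 1-sub-Gaussian with mean $r_h(s_i,a_i)$, and $s_i^+\sim\mathbb P_h(\cdot\mid s_i,a_i)$.

With $\phi_i=\phi(s_i,a_i)$ and sums over the samples of stage $h$, define

$$\Sigma_h=I+\sum_i\phi_i\phi_i^\top,\qquad b_h=\|\phi\|_{\Sigma_h^{-1}},\qquad \widehat{\mathcal T}_hf=\phi^\top\Sigma_h^{-1}\sum_i\phi_i\big(r_i+f(s_i^+)\big).$$

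### 2.2 Function class and multi-task linear RL

Fix radii $\rho_1,\dots,\rho_H\in(0,1]$, which Shi and Wu take to be equal, and put $\rho_{H+1}=0$. Let $\phi(s,\pi_h)=\sum_a\pi_h(a\mid s)\phi(s,a)$ and

$$\mathcal L_h^\pi=\{s\mapsto\langle\phi(s,\pi_h),\theta\rangle:\|\theta\|_2\le\rho_h\}.$$

**Assumption 2** (Closedness). For every policy $\pi$ and $f\in\mathcal L^\pi_{h+1}$, we have $\mathcal T_hf=\langle\phi,\theta_f\rangle$ for some $\|\theta_f\|_2\le\rho_h$.

**Assumption 3** (Low-rank MDP). We have $r_h=\langle\phi,w_h\rangle$, and $\mathbb P_h(\cdot\mid s,a)$ has density $\langle\phi(s,a),\psi_h(\cdot)\rangle$, where $\psi_h(s')\in\mathbb R^d_+$ and $\|\psi_h(s')\|_1=1$. Densities refer to a known finite measure $\mu$ on $\mathcal S$, such as counting or Lebesgue measure.

**Assumption 4** (Shared representation). For each $h$ there is $B_h\in\mathbb R^{d\times k}$ with orthonormal columns such that every $Q^\pi_{h,m}$ equals $\langle\phi,B_hw\rangle$ for some $\|w\|_2\le\rho_h$.

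Let $\bar\mu$ be $\mu$ plus a unit atom at the starting state, and let $Z=1+\mu(\mathcal S)$ be its mass. Besides Assumption 1, the proof uses only two consequences.

- **(C)** Every policy has $V_h^\pi\in\mathcal L_h^\pi$. Every $f\in\mathcal L^\pi_{h+1}$ has $|\mathcal T_hf|\le1$ and $\mathcal T_hf=\langle\phi,\theta_f\rangle$ with $\|\theta_f\|_2\le2$. This follows from Assumption 2 by backward induction.
- **(D)** Every transition law, and the law of the stage-$h$ state under any policy, is at most $\bar\mu$. Indeed, $\langle\phi,\psi_h\rangle\le\|\phi\|_\infty\|\psi_h\|_1\le1$.

**Remark.** Shi and Wu write closedness for soft-max policies only and leave $\mu$ implicit. If the features span $\mathbb R^d$, their version suffices, provided it covers all soft-max radii, as arbitrary $T$ requires. Each coordinate of $\psi_h$ is then a linear combination of densities, so $\mu(\mathcal S)=\int\|\psi_h\|_1d\mu$ is finite. Any $f=\langle\phi(\cdot,\pi_{h+1}),\theta\rangle$ lies between $\min_a\langle\phi,\theta\rangle$ and $\max_a\langle\phi,\theta\rangle$, both uniform limits of soft-max values. Since $\psi_h\ge0$, each coordinate of $\theta_f=w_h+\int f\psi_h\,d\mu$ lies between its values at these two functions. Hence $\|\theta_f\|_2\le\sqrt2$ and $|\mathcal T_hf|\le1$. Assumption 4 supplies the rest of (C).

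## 3 Actor critic algorithm

### 3.1 Pessimistic critic: backward convex optimization

Given the current policies, the **original critic** chooses $\theta_{h,m}=\hat\theta_{h,m}+\xi_{h,m}$ to minimize $\sum_m\langle\phi(s_{1,m},\pi_{1,m}),\theta_{1,m}\rangle$, subject to

$$\|\theta_{h,m}\|_2\le\rho_h,\qquad\sum_m\|\xi_{h,m}\|^2_{\Sigma_{h,m}}\le\alpha_h^2.$$

Here $\theta_{H+1,m}=0$. The matrix $(\hat\theta_{h,m})_m$ is a joint least-squares fit to the targets $r_i+\langle\phi(s_i^+,\pi_{h+1,m}),\theta_{h+1,m}\rangle$, among matrices of rank at most $k$ with column norms at most $\rho_h$.

Our replacement treats each task separately and minimizes at every state-action pair.

**Definition 1** (Backward critic). Given a policy $\pi$ and parameters $\gamma,\eta>0$, set $V_{H+1}=0$ and $\mathcal F_{H+1}=\{0\}$. For $h=H,\dots,1$, set

$$
\begin{aligned}
Q_h(s,a)&=\operatorname{clip}_{[-1,1]}\Big(\inf_{f\in\mathcal F_{h+1}}\widehat{\mathcal T}_hf(s,a)-\gamma b_h(s,a)\Big),\\
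V_h(s)&=\sum_a\pi_h(a\mid s)Q_h(s,a),\\
\mathcal F_h&=\Big\{f\in\mathcal L_h^\pi:\int(V_h-f)_+\,d\bar\mu\le\eta\Big\},
\end{aligned}
$$

with $\inf\emptyset=+\infty$.

The set $\mathcal F_h$ consists of the linear value functions that nearly dominate the lower estimate $V_h$. Each infimum is a convex program in $d$ variables. Only members of $\mathcal L^\pi_{h+1}$ enter the regression, so (C) applies to every target.

### 3.2 The actor: mirror descent

The actor is unchanged. It starts from the uniform policy $\pi^1$, obtains $Q^t$ by running the critic on $\pi^t$, and updates

$$\pi_h^{t+1}(a\mid s)\propto\pi_h^t(a\mid s)e^{\eta Q_h^t(s,a)},\qquad\eta=\sqrt{\log|\mathcal A|/T}.$$

The output $\pi_{\mathrm{ALG}}$ follows $\pi^t$ for a uniformly drawn $t\in[T]$.

The standard regret bound holds for either critic. Write $V^t_h=\sum_a\pi^t_hQ^t_h$. Hoeffding's lemma, $\mathbb Ee^{\eta X}\le e^{\eta\mathbb EX+\eta^2/2}$ for $|X|\le1$, bounds each normalizing constant and gives

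$$0\ge\log\pi_h^{T+1}(a\mid s)\ge-\log|\mathcal A|+\eta\sum_t\big(Q_h^t(s,a)-V_h^t(s)\big)-T\eta^2/2.$$

Therefore, for all $h,s,a$,

$$\frac1T\sum_{t=1}^T\big(Q_h^t(s,a)-V_h^t(s)\big)\le\tfrac32\eta.\tag{2}$$

## 4 Main result

The guarantee consists of an uncertainty error, measured along the comparator, and an optimization error from (2).

**Theorem 1** (Gap guarantee for the backward critic). *Suppose Assumptions 1–3 hold, or more generally Assumption 1, (C) and (D). Let $\delta\in(0,1)$ and $T\ge\log|\mathcal A|$. Run the actor with the backward critic, taking*

$$\eta=\sqrt{\frac{\log|\mathcal A|}T},\qquad\iota=\log\frac{6MHT|\mathcal A|Z}{\eta\delta},\qquad\gamma=3+2\sqrt{2\iota}.$$

*With probability at least $1-\delta$, simultaneously for all tasks $m$ and all policies $\pi_m$,*

$$\big(V^{\pi_m}_{1,m}-V^{\pi_{\mathrm{ALG},m}}_{1,m}\big)(s_{1,m})\le2\gamma\sum_{h=1}^H\mathbb E_{\pi_m}\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}}+4H\eta.\tag{3}$$

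*Consequently, the left side of (1) is at most*

$$2\gamma\sqrt M\sum_{h=1}^H\sqrt{\sum_{m=1}^M\big(\mathbb E_{\pi_m}\|\phi\|_{\Sigma_{h,m}^{-1}}\big)^2}+4MH\sqrt{\frac{\log|\mathcal A|}T}.$$

**Remark.** Since $M\le Mk+kd$, this proves (1) with $\tilde O$ hiding logarithms of $M,H,T,|\mathcal A|,Z$ and $1/\delta$. For counting measure, $Z=1+|\mathcal S|$. Shi and Wu do not specify their hidden factors. If $\log(|\mathcal A|Z)$ may not be hidden, Theorem 1 gives (1) only when that quantity is $\tilde O(k+kd/M)$.

Some change to the algorithm is unavoidable, even with all of these logarithms allowed.

**Theorem 2** (Failure of the original critic). *For every sufficiently large $n$, there is an instance satisfying Assumptions 1–4 with $H=2$, $k=1$, $|\mathcal A|=3$ and $\rho_1=\rho_2=1$ that has the following properties. Each stage of each task has $n$ samples from one common state-action distribution. The quantities $M=d$, $|\mathcal S|$ and $T$ are polynomial in $n$. For a fixed comparator, the expression inside $\tilde O$ in (1) is $O(M/\sqrt n)$. Yet, for any*

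$$\sqrt M/n\le\alpha_1,\alpha_2\le\sqrt{Mn}/4,$$

*the original algorithm has gap at least $M/5$ with probability one, whichever minimizers its critic returns.*

This range contains the prescribed radius $\sqrt{Mk+kd}=\sqrt{2M}$, multiplied or divided by any polylogarithmic factor. The proofs are in Appendices A and B.

## 5 Conclusion and Discussion

Inequality (1) fails for the original critic. Under Assumptions 1–3, and with the logarithms specified above, it has a short proof for the backward critic. That proof never shares data between tasks. So for action and state spaces of polynomial size, (1) does not by itself show a benefit of representation learning.

We do not settle whether some algorithm attains (1) with no dependence on $\log(|\mathcal A|Z)$ in its first term. Data collected as whole trajectories, which Assumption 1 excludes, would also need another argument.

## References

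I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Y. Min, T. Wang, D. Zhou, and Q. Gu. Variance-aware off-policy evaluation with linear function approximation. *NeurIPS*, 2021.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

L. Shi and T. Wu. Provable benefits of low rank representation in multi-task offline learning: a strategy based on convex optimization. Manuscript, n.d.

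J. Wang, Z. Qi, and R. K. W. Wong. A fine-grained analysis of fitted Q-evaluation: beyond parametric models. arXiv:2406.10438, 2024.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang, and T. Zhang. Nearly minimax optimal offline reinforcement learning with linear function approximation: single-agent MDP and Markov game. *ICLR*, 2023.

A. Zanette, M. J. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

## A Proof of Theorem 1

**Step 1: the regression is accurate outside a small set of states.** Condition on all sampled state-action pairs. By induction on $t$, both $\pi_h^t$ and $Q_h^t$ depend only on the data of stages $h,\dots,H$. Thus $\pi^t_{h+1}$ is independent of the rewards and next states at stage $h$.

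Fix a task and $t,h,s,a$, and condition also on the data of later stages. Put

$$b=b_h(s,a),\qquad x_i=\phi(s,a)^\top\Sigma_h^{-1}\phi_i,\qquad Y_i=\phi(s_i^+,\pi^t_{h+1}),$$

with $Y_i=0$ if $h=H$. Then $\sum_ix_i^2\le b^2$, and the $Y_i$ are independent vectors in the unit ball. For $f\in\mathcal L_{h+1}^{\pi^t}$ with parameter $\theta$, (C) gives $\mathbb E[r_i+f(s_i^+)]=\langle\phi_i,\theta_f\rangle$. Hence

$$(\widehat{\mathcal T}_hf-\mathcal T_hf)(s,a)=\sum_ix_i(r_i-\mathbb Er_i)+\Big\langle\sum_ix_i(Y_i-\mathbb EY_i),\theta\Big\rangle-\phi(s,a)^\top\Sigma_h^{-1}\theta_f.$$

We bound the absolute value of each term, uniformly in $f$.

- The first is at most $b\sqrt{2\iota}$ except with probability $2e^{-\iota}$, by sub-Gaussianity.
- The second is at most $W=\|\sum_ix_i(Y_i-\mathbb EY_i)\|_2$. Independence gives $\mathbb EW^2\le b^2$, and changing $Y_i$ moves $W$ by at most $c_i=2|x_i|$. The bounded differences inequality [McDiarmid, 1989], $\Pr(W>\mathbb EW+\tau)\le\exp(-2\tau^2/\sum_ic_i^2)$, gives $W\le b+b\sqrt{2\iota}$ except with probability $e^{-\iota}$.
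- The third is at most $2b$, since $\Sigma_h\succeq I$.

Let $E_h^t$ be the set of states at which $|\widehat{\mathcal T}_hf-\mathcal T_hf|>\gamma b_h$ for some action and some $f\in\mathcal L^{\pi^t}_{h+1}$. Each state belongs to it with probability at most $3|\mathcal A|e^{-\iota}$. By Fubini's theorem, the sum of $\bar\mu(E_h^t)$ over tasks, rounds and stages has expectation at most $3MHT|\mathcal A|Ze^{-\iota}=\eta\delta/2$. By Markov's inequality, with probability at least $1-\delta$,

$$\bar\mu(E_h^t)\le\eta/2\qquad\text{for all tasks and all }t,h.\tag{4}$$

In particular $s_1\notin E_1^t$, because $\eta\le1$. The rest of the proof is deterministic on this event, which involves no comparator.

**Step 2: the critic is pessimistic and has small Bellman error.** We show by backward induction that $V_h^{\pi^t}\in\mathcal F_h^t$. This holds at $H+1$. Assume it at $h+1$ and put $G=\inf_{f\in\mathcal F^t_{h+1}}\mathcal T_hf$. By (C), $G$ takes values in $[-1,1]$, so clipping can only move an estimate toward $G$. Therefore

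$$G-2\gamma b_h\le Q_h^t\le G\le Q_h^{\pi^t}\qquad\text{outside }E_h^t.\tag{5}$$

It follows that $(V_h^t-V_h^{\pi^t})_+\le2\cdot\mathbf 1_{E_h^t}$, and (4) completes the induction. At the starting state, (5) gives

$$V_1^t(s_1)\le V_1^{\pi^t}(s_1).\tag{6}$$

By (D) and the definition of $\mathcal F^t_{h+1}$, we also have $G\ge\mathcal T_hV^t_{h+1}-\eta$. Combining this with (5), and with $G-Q_h^t\le2$ on $E_h^t$, gives

$$\mathcal T_hV_{h+1}^t-Q_h^t\le2\gamma b_h+\eta+2\cdot\mathbf 1_{E_h^t}.\tag{7}$$

**Step 3: telescoping.** For any policy $\pi$, telescoping along its trajectory yields

$$V_1^\pi(s_1)-V_1^t(s_1)=\sum_h\mathbb E_\pi\big[(\mathcal T_hV_{h+1}^t-Q_h^t)(s_h,a_h)\big]+\sum_h\mathbb E_\pi\big[Q_h^t(s_h,a_h)-V_h^t(s_h)\big].$$

By (7), (4) and (D), the first sum is at most $2\gamma\sum_h\mathbb E_\pi b_h+2H\eta$. By (2), the average of the second sum over $t$ is at most $\frac32H\eta$. Averaging over $t$ and applying (6) proves (3). Summing over tasks and applying Cauchy–Schwarz proves the last claim. ∎

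## B Proof of Theorem 2

**The instance.** Set $N=n^5$, $T=n^4$, $\epsilon=n^{-2}$ and $M=d=N+4$. All tasks are copies of one MDP. Write $\mathbb R^d=\mathbb R^3\oplus\mathbb R^{N+1}$. In the first summand, take $c=(1,1,1)/3$ and orthonormal vectors $e,g$ orthogonal to $c$. Let $u,z_1,\dots,z_N$ be the standard basis of the second.

The states are a starting state $s_\circ$, states $j\in[N]$, and $N$ sinks. The actions are $0,+,-$. Let $\phi=\epsilon e+v$, where

$$v(s_\circ,a)=g/2,\qquad v(j,+)=u/4,\qquad v(j,-)=(z_j-u)/4,$$

and $v=0$ otherwise. Rewards are deterministic, with $r_1=0$ and $r_2=\langle\phi,u\rangle$. From $s_\circ$ the next state is uniform on $[N]$. From any other state it is a uniform sink.

For large $n$, Assumption 3 holds with counting measure and

$$\psi(s_\circ)=c,\qquad\psi(j)=c+2g/N,\qquad\psi(\text{sink})=c+(e/\epsilon-2g)/N.$$

Let $v^\pi=\frac1N\sum_jv(j,\pi_2)$. The stage-1 backup of $\langle\phi(\cdot,\pi_2),\theta\rangle$ has parameter $\langle e,\theta\rangle e+\langle2v^\pi,\theta\rangle g$. Its norm is at most $\|\theta\|_2$, because $2v^\pi\perp e$ and $\|2v^\pi\|_2\le1$. This verifies Assumption 2. Taking $\theta=u$ verifies Assumption 4 with $B_1=g$ and $B_2=u$.

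Every sample is taken at $(s_\circ,0)$, whose feature is $x=\epsilon e+g/2$. Thus all covariance matrices equal $\Sigma=I+nxx^\top$. The comparator always plays $0$. It has value zero and satisfies $\|\phi\|_{\Sigma^{-1}}\le n^{-1/2}$ at both stages. So the expression inside $\tilde O$ in (1) is $O(M/\sqrt n)$.

**Step 1: the actor makes the empirical mean of $v$ small.** Fix a round. Let $j_1,\dots,j_n$ be the next states observed at stage 1 of task $m$, and put $\bar v_m=\frac1n\sum_iv(j_i,\pi_{2,m})$. This vector is nonzero, since action $-$ has positive probability. Let $\kappa=\alpha_1\|x\|_{\Sigma^{-1}}/\sqrt M\le1/4$.

At any feasible point of the original program, the mean stage-1 target is $y_m=\langle\epsilon e+\bar v_m,\theta_{2,m}\rangle$, and $|y_m|\le1/2\le\|x\|_2$. The fit with columns $y_mx/\|x\|_2^2$ is therefore admissible, and it attains the unconstrained least-squares minimum. Hence every least-squares fit has $\langle x,\hat\theta_{1,m}\rangle=y_m$. By Cauchy–Schwarz, the objective satisfies

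$$\sum_m\langle x,\theta_{1,m}\rangle\ge\sum_m\langle\bar v_m,\theta_{2,m}\rangle-M\epsilon-M\kappa.$$

Now consider the point

$$\hat\theta_{2,m}=0,\qquad\xi_{2,m}=-\frac{\bar v_m}{n\|\bar v_m\|_2},\qquad\hat\theta_{1,m}=\frac{y_mx}{\|x\|_2^2},\qquad\xi_{1,m}=-\frac{\kappa x}{\|x\|_2^2},$$

for which $y_m=-\|\bar v_m\|_2/n$. All observed stage-2 rewards vanish, so zero is a least-squares fit there. Since $\bar v_m\perp x$ and $x$ is an eigenvector of $\Sigma$, the perturbations use budgets $M/n^2\le\alpha_2^2$ and $\alpha_1^2$. Also $\|\theta_{2,m}\|_2=1/n$ and $\|\theta_{1,m}\|_2\le2(1/n+\kappa)\le1$.

This point is thus feasible, with objective $-\frac1n\sum_m\|\bar v_m\|_2-M\kappa$. Every minimizer consequently satisfies

$$\frac1n\sum_m\|\bar v_m\|_2\le M\epsilon-\sum_m\langle\bar v_m,\theta_{2,m}\rangle.$$

Apply (2) with action $0$ at each $j_i$ and average over $i$. This gives $-\frac1T\sum_t\langle\bar v_m^t,\theta^t_{2,m}\rangle\le\frac32\eta\le2n^{-2}$. Therefore

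$$\frac1{MT}\sum_{m,t}\|\bar v_m^t\|_2\le\frac3n.\tag{8}$$

**Step 2: this forces the worst action at most states.** Fix $(m,t)$. Let $p_a$ be the stage-2 probability of action $a$, averaged over $j_1,\dots,j_n$. Then

$$4\bar v_m^t=(p_+-p_-)u+\frac1n\sum_i\pi^t_{2,m}(-\mid j_i)z_{j_i}.$$

The last term has $\ell_1$ norm $p_-$ and at most $n$ nonzero coordinates. Hence

$$p_++p_-\le|p_+-p_-|+2p_-\le12\sqrt n\,\|\bar v^t_m\|_2.$$

By (8), all but a fraction $36n^{-1/4}$ of the pairs $(m,t)$ have $p_++p_-\le n^{-1/4}$.

Take such a pair. Put $\beta=\eta\sum_{t'<t}\theta^{t'}_{2,m}$ and $q=\exp(\langle u,\beta\rangle/4)$. At every state $j$, the probabilities of $0,+,-$ are proportional to

$$1,\qquad q,\qquad q^{-1}\exp(\langle z_j,\beta\rangle/4).$$

In particular $q=p_+/p_0=O(n^{-1/4})$. Since $\|\beta\|_2^2\le\eta^2T^2\le2n^4$, all but a fraction $2/n$ of the $N$ states have $|\langle z_j,\beta\rangle|\le1$. At those states the policy plays $-$, whose reward is $-1/4$, with probability $1-O(n^{-1/4})$.

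Rewards are bounded, so averaging over $(m,t)$ shows that the output policies have total value $-M/4+O(Mn^{-1/4})$. The comparator has value zero. The gap is therefore at least $M/5$ for large $n$, on every possible data set. ∎
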